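# Order-Dependent Limits of the Explicit Viscosity Method for Equilibrium Systems at the Square-Root Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit viscosity method for $N$ equilibrium problems and a nonexpansive mapping $W$, when the resolvent parameters have bounded variation and are asymptotic to $\sqrt{c\alpha_n}$, where $\alpha_n$ are the viscosity weights. Suppose that $W$ is a relaxed projection, or is affine with $I-W$ of closed range, and that the summed equilibrium problem has a Kuhn–Tucker point. We prove that the iterates converge in norm to the fixed point of $(I+cB)^{-1}f$. Here $f$ is the viscosity contraction and $B$ is an explicit maximal monotone operator, which can depend on the order of the resolvents. For $W=I$ and each $N\ge2$, we characterize the finite sets of anchor–limit pairs that can occur, up to approximation in a larger Hilbert space. In particular, for $W=I$, the operator $B$ is always $m$-cyclically monotone if and only if $1/m+1/N\ge1/2$.

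**Key Words and Phrases:** Equilibrium problem, viscosity method, product of resolvents, Kuhn–Tucker set, product formula, cyclic monotonicity.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H20, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $G:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(G)=\{x\in C: G(x,y)\ge0\ \ \forall y\in C\}.$$
All bifunctions below satisfy the usual conditions:

- (A1) $G$ vanishes on the diagonal;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Let $G_1,\dots,G_N$ have resolvents $S^1_r,\dots,S^N_r$, let $W$ be nonexpansive, and let $f:C\to C$ be a contraction. Building on [11, 18], Chen, Fan and Xu [10] studied an explicit method which, for a common resolvent parameter, reads
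$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_{r_n}x_n,\qquad T_r=WS_r^1S_r^2\cdots S_r^N. \tag{1.1}$$
Among their hypotheses are that $F=\mathrm{Fix}(W)\cap\bigcap_j\mathrm{EP}(G_j)$ is nonempty and that $\lim r_n>0$. The iterates then converge to the fixed point of $P_Ff$, whatever the order of the factors.

If $r_n\to0$, the resolvents formally commute to first order, so their order might be expected to matter even less. We ask: *can the limit nevertheless remember the order and the number of the resolvents, and what exactly does it remember?*

We answer this when $r_n^2/\alpha_n\to c\in(0,\infty)$, as happens for $\alpha_n=1/n$ and $r_n=1/\sqrt n$. The relevant problem is then to find
$$x^*\in C\cap\mathrm{Fix}(W)\quad\text{with}\quad\sum_{j=1}^NG_j(x^*,y)\ge0\quad\forall y\in C\cap \mathrm{Fix}(W). \tag{1.2}$$
We assume that (1.2) has a Kuhn–Tucker point, but $F$ may be empty. We also assume that $W$ belongs to a class which contains the relaxed projections and the affine nonexpansive mappings with $I-W$ of closed range. Our results are as follows.

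1. The operators $(I-T_r)/r^2$ converge, in the resolvent sense, to an explicit maximal monotone operator $B$. This gives a second-order product formula with no smoothness assumption (Theorem 3.2).
2. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\{r_n\}$ has bounded variation, then (1.1) converges in norm to the fixed point of $(I+cB)^{-1}f$, which solves (1.2) (Theorem 3.5).
3. For $W=I$, the limit depends on the order only through the cyclic order, and all $(N-1)!$ cyclic orders can give different limits (Proposition 4.1). Theorem 4.3 determines which finite sets of anchor–limit pairs can be approximated with $N$ factors, if the space may be enlarged. The resulting classes run from proximal mappings ($N=2$) to all firmly nonexpansive mappings ($N\to\infty$).

Section 5 shows that convergence can fail for $c=0$, for $c=\infty$, and for a general nonexpansive $W$.

The closest earlier result is due to Sulaver [17]. For $N=1$, $F\neq\emptyset$ and strongly quasi-nonexpansive $W$, that paper shows that the classical limit persists when $r_n^2/\alpha_n\to\infty$. It also computes the limit for finite $c$ in a linear model. There the bifunction is given by a bounded skew operator mapping $\mathrm{Fix}(W)$ into its orthogonal complement, on which $W$ is a strict contraction. Removing the restriction on the skew operator is left as a question. We allow any number of arbitrary monotone bifunctions, and Corollary 3.6 answers that question for parameters of bounded variation.

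Products of resolvents with vanishing parameters appear in Passty's weak ergodic theorem [16]. Combettes and Hirstoaga [13] studied a related implicit viscosity curve for two operators. Baillon, Combettes and Cominetti treated the first-order limit of under-relaxed compositions [4], and showed that cycles of three or more projections have no variational characterization [3]. For bounded linear operators summing to zero, $B$ is simply a second-order Taylor coefficient of the product. In general no expansion is available, and we obtain $B$ by duality.

## 2. Preliminaries

We write $J_A=(I+A)^{-1}$, and $\mathcal N_D$ for the normal cone of $D$. Standard facts on monotone operators are taken from [5]. The resolvent of a bifunction $G$ assigns to $x\in H$ the point $z=S_rx\in C$ such that
$$G(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in C.\tag{2.1}$$

**Lemma 2.1.** ([6, 12, 19].) *The resolvent is well defined and firmly nonexpansive. It equals $J_{rA_G}$, where $A_G$ is the maximal monotone operator given by*
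$$A_Gx=\{v: G(x,y)\ge\langle v,y-x\rangle\ \forall y\in C\}\quad(x\in C),\qquad A_Gx=\emptyset\quad(x\notin C).$$

**Lemma 2.2.** (cf. Browder [9].) *Let $M$ be maximal monotone with $K=M^{-1}(0)\neq\emptyset$, and let $V$ be Lipschitz and strongly monotone on the whole space. There is a unique $w^*\in K$ with $\langle Vw^*,w-w^*\rangle\ge0$ for all $w\in K$. For each $\varepsilon>0$ there is a unique $w_\varepsilon$ with $-\varepsilon Vw_\varepsilon\in Mw_\varepsilon$, and $w_\varepsilon\to w^*$ as $\varepsilon\downarrow0$.*

*Proof.* Existence and uniqueness hold because $\mathcal N_K+V$ and $M+\varepsilon V$ are maximal and strongly monotone. Monotonicity of $M$ gives $\langle Vw_\varepsilon,w_\varepsilon-w^*\rangle\le0$. If $\mu$ is the modulus of $V$, then
$$\mu\|w_\varepsilon-w^*\|^2\le\langle Vw^*,w^*-w_\varepsilon\rangle.$$
Hence $\{w_\varepsilon\}$ is bounded and $\varepsilon Vw_\varepsilon\to0$, so its weak cluster points lie in $K$. The right side therefore has nonpositive upper limit. □

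**Lemma 2.3.** (Xu [20].) *Let $e_n\ge0$ satisfy $e_{n+1}\le(1-\gamma_n)e_n+\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\sum|\delta_n|<\infty$. Then $e_n\to0$.*

**Lemma 2.4.** (Brezis and Pazy [7].) *Let $B$ be maximal monotone, with semigroup $e^{-tB}$, and let $U_\rho:H\to H$ be nonexpansive for $\rho>0$. Suppose that $(I+\frac\lambda\rho(I-U_\rho))^{-1}u\to J_{\lambda B}u$ as $\rho\downarrow0$, for all $u\in H$ and $\lambda>0$. Then $U_{t/n}^nx\to e^{-tB}x$ for all $t>0$ and $x\in\overline{\operatorname{dom}B}$.*

## 3. The Explicit Method with Vanishing Parameters

Let $W:H\to H$ be nonexpansive, with $W(C)\subset C$ and $D=\mathrm{Fix}(W)\neq\emptyset$. We impose the following condition.

**(W)** There is a bounded linear operator $\Lambda$ on $H$, with $\langle\Lambda v,v\rangle\ge\frac12\|v\|^2$ for all $v$, such that
$$y-Wy\in\mathcal N_D\big(y-\Lambda(y-Wy)\big)\quad\forall y\in H.$$

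For $W=I+\lambda(P_D-I)$ with $0<\lambda\le2$, take $\Lambda=\lambda^{-1}I$. This includes $W=I$.

Next let $W$ be linear, with $I-W$ of closed range. Since $\mathrm{Fix}(W^*)=D$, the operator $I-W$ maps $D^\perp$ bijectively onto itself. Let $\Lambda$ be its inverse on $D^\perp$ and the identity on $D$. Then $y-\Lambda(y-Wy)=P_Dy$, and the inequality for $\Lambda$ follows from $\|Wy\|\le\|y\|$. Affine mappings reduce to this case by translation. In finite dimensions, (W) thus covers all affine nonexpansive mappings with a fixed point, including isometries.

Put $A_0=\mathcal N_D$ and $A_j=A_{G_j}$ for $j\ge1$. For $a=(a^0,\dots,a^N)\in H^{N+1}$, write
$$\sigma a=\sum_{j=0}^Na^j,\qquad |a|^2=\sum_{j=1}^N\|a^j\|^2.$$
The *Kuhn–Tucker set*, called the extended solution set in [14], is
$$K=\{(z,b)\in H\times H^{N+1}: b^j\in A_jz\ (0\le j\le N),\ \sigma b=0\}.$$
As in [8], $K=M^{-1}(0)$, where
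$$M(z,b)=\{\sigma b\}\times\prod_{j=0}^N(A_j^{-1}b^j-z).$$
This is the sum of a maximal monotone operator and a bounded skew linear one. Hence $M$ is maximal monotone, and $K$ is closed and convex.

Let $Z$ be the set of first components of points of $K$. Adding the inequalities that define the $A_j$ shows that every point of $Z$ solves (1.2). Conversely, if $D\cap\operatorname{int}C\ne\emptyset$, the subdifferential sum rule shows that every solution of (1.2) lies in $Z$. Also, $z\in F$ if and only if $(z,0)\in K$.

*Throughout Sections 3 and 4 we assume (W) and $K\ne\emptyset$.*

The order of the factors enters through the triangular operator $L$ on $H^{N+1}$ given by
$$(La)^0=\Lambda a^0+\sum_{k=1}^Na^k,\qquad (La)^j=\sum_{k=j}^Na^k\quad(1\le j\le N).$$
Expanding the inner product gives
$$2\langle La,a\rangle=\|\sigma a\|^2+|a|^2+2\langle\Lambda a^0,a^0\rangle-\|a^0\|^2\ \ge\ \|\sigma a\|^2+|a|^2.\tag{3.1}$$
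Since $\|a^0\|\le\|\sigma a\|+\sqrt N|a|$, the operator $L$ is strongly monotone, say with modulus $\mu>0$.

We define $B:H\rightrightarrows H$ by declaring that $v\in Bz$ when there is $b$ such that
$$(z,b)\in K,\qquad \langle v,z'-z\rangle\le\langle Lb,b'-b\rangle\quad\forall(z',b')\in K.\tag{3.2}$$

**Lemma 3.1.** *For $x\in H$ and $r>0$ there is $a\in H^{N+1}$ such that*
$$T_rx=x-r\sigma a,\qquad(\sigma a,-rLa)\in M(x,a).\tag{3.3}$$
*If $(p,q)\in M(z,b)$, then*
$$\|T_rx-z\|^2-\|x-z\|^2\le-2r\langle p,x-z\rangle-2r\langle q,a-b\rangle+r^2\big(\|\sigma a\|^2-2\langle La,a-b\rangle\big).\tag{3.4}$$
*In particular, if $(z,b)\in K$ and $d=a-b$, then*
$$\|T_rx-z\|^2-\|x-z\|^2\le-r^2\big(|d|^2+2\langle Lb,d\rangle\big).\tag{3.5}$$

*Proof.* Let $y^{N+1}=x$, $y^j=S^j_ry^{j+1}$ for $1\le j\le N$, and $y^0=Wy^1$. Put $a^j=(y^{j+1}-y^j)/r$. Then $x-r(La)^j$ equals $y^j$ for $j\ge1$, and equals $y^1-r\Lambda a^0$ for $j=0$. By Lemma 2.1 and (W), $a^j\in A_j(x-r(La)^j)$ for all $j$. This is (3.3).

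Monotonicity of $M$ now gives
$$\langle\sigma a,x-z\rangle\ge\langle p,x-z\rangle+\langle q+rLa,a-b\rangle.$$
Inserting this in the expansion of $\|x-z-r\sigma a\|^2$ proves (3.4). For (3.5), take $(p,q)=0$, note that $\sigma a=\sigma d$, and apply (3.1) to $d$. □

**Theorem 3.2.** *The operator $B$ is maximal monotone, with $\operatorname{dom}B\subset Z\subset\overline{\operatorname{dom}B}$. If $F\ne\emptyset$, then $B^{-1}(0)=F$. For all $u\in H$ and $\lambda>0$,*
$$\Big(I+\lambda\,\frac{I-T_r}{r^2}\Big)^{-1}u\longrightarrow J_{\lambda B}u\qquad(r\downarrow0).\tag{3.6}$$
*Consequently $\big(T_{\sqrt{t/n}}\big)^nx\to e^{-tB}x$ for all $t>0$ and $x\in\overline Z$.*

*Proof.* Let $v\in Bz$ and $v'\in Bz'$, with corresponding $b,b'$. Adding the two inequalities (3.2) gives
$$\langle v-v',z-z'\rangle\ge\mu\|b-b'\|^2,\tag{3.7}$$
so $B$ is monotone. Apply Lemma 2.2 to $M$ and
$$V(z,b)=\big((z-u)/\lambda,\ Lb\big).\tag{3.8}$$
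The variational inequality for $w^*=(z^*,b^*)$ is exactly (3.2) with $v=(u-z^*)/\lambda$. Thus $I+\lambda B$ is onto, $B$ is maximal, and $z^*=J_{\lambda B}u$.

Let $x$ be the left side of (3.6), with $a$ as in Lemma 3.1. Then $\sigma a=(x-T_rx)/r=-r(x-u)/\lambda$, so (3.3) becomes
$$-rV(x,a)\in M(x,a).$$
Hence $(x,a)=w_r$, and Lemma 2.2 proves (3.6).

If $(u,b')\in K$, then (3.2) gives
$$\lambda^{-1}\|u-z^*\|^2\le\langle Lb^*,b'-b^*\rangle\le\|Lb'\|\|b'-b^*\|-\mu\|b'-b^*\|^2\le\frac{\|Lb'\|^2}{4\mu}.$$
Letting $\lambda\downarrow0$ shows that $Z\subset\overline{\operatorname{dom}B}$. The product formula follows from Lemma 2.4.

Finally, every $z\in F$ satisfies (3.2) with $v=0$ and $b=0$. If such a $z$ exists and $0\in Bz'$, then (3.7) forces $b'=0$, so $z'\in F$. □

To pass to the explicit method, we correct the squared distance by a small term, in the spirit of perturbed test functions [15]. We use the elementary inequality
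$$\langle\xi,d\rangle-|d|^2\le\langle\xi^0,\sigma d\rangle+\tfrac14\sum_{j=1}^N\|\xi^j-\xi^0\|^2\qquad(\xi,d\in H^{N+1}),\tag{3.9}$$
which follows from $\langle\xi,d\rangle=\langle\xi^0,\sigma d\rangle+\sum_{j\ge1}\langle\xi^j-\xi^0,d^j\rangle$.

**Lemma 3.3.** *Let $c,\eta>0$, $u\in H$ and $x^*=J_{cB}u$, and let $\Omega\subset H$ be bounded. There are $\varepsilon,\bar r>0$ and $z,v,v'\in H$ such that the functions*
$$g_r(x)=\frac r\varepsilon\|x-z\|^2+\langle rv+r^2v',x\rangle$$
*satisfy, for $x\in\Omega$ and $0<r\le\bar r$,*
$$\|T_rx-x^*\|^2+g_r(T_rx)\le\|x-x^*\|^2+g_r(x)+r^2\Big(\frac2c\langle x^*-u,T_rx-x^*\rangle+\eta\Big).\tag{3.10}$$

*Proof.* Use (3.8) with $\lambda=c$, and write $w^*=(x^*,b^*)$ and $w_\varepsilon=(z_\varepsilon,b_\varepsilon)$. Apply (3.4) at $w_\varepsilon$, with $(p,q)=-\varepsilon Vw_\varepsilon$. Since $\|\sigma a\|^2\le2\langle La,a\rangle$, we obtain
$$\frac r\varepsilon\big(\|T_rx-z_\varepsilon\|^2-\|x-z_\varepsilon\|^2\big)\le r^2\Big(\frac2c\langle z_\varepsilon-u,x-z_\varepsilon\rangle+2\langle Lb_\varepsilon,a-b_\varepsilon\rangle+\frac{2r}\varepsilon\langle La,b_\varepsilon\rangle\Big).$$
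Add (3.5) at $w^*$, with $d=a-b^*$. The resulting right side is
$$r^2\Big(\frac2c\langle x^*-u,x-x^*\rangle+\langle\xi,d\rangle-|d|^2+\rho\Big),\tag{3.11}$$
where
$$\xi=2L(b_\varepsilon-b^*)+\frac{2r}{\varepsilon}L^*b_\varepsilon,$$
$$\rho=\frac2c\big(\langle z_\varepsilon-u,x-z_\varepsilon\rangle-\langle x^*-u,x-x^*\rangle\big)+2\langle Lb_\varepsilon,b^*-b_\varepsilon\rangle+\frac{2r}\varepsilon\langle Lb^*,b_\varepsilon\rangle.$$
Because $w_\varepsilon\to w^*$, we can fix first $\varepsilon$ and then $\bar r$ so that
$$\rho+\tfrac14\sum_{j\ge1}\|\xi^j-\xi^0\|^2\le\eta\qquad(x\in\Omega,\ 0<r\le\bar r).$$
By (3.9) and $r\sigma d=x-T_rx$, the quantity (3.11) is then at most
$$r^2\Big(\frac2c\langle x^*-u,T_rx-x^*\rangle+\eta\Big)+\Big\langle r\xi^0+\frac{2r^2}c(x^*-u),\ x-T_rx\Big\rangle.$$
The first vector in the last inner product has the form $rv+r^2v'$, with $v,v'$ independent of $x$ and $r$. Taking $z=z_\varepsilon$ proves (3.10). □

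From now on $f:C\to C$ is a $\kappa$-contraction and $x_0\in C$. We consider the following conditions on $\alpha_n\in(0,1)$ and $r_n>0$:

- (C1) $\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$;
- (C3) $\sum|r_{n+1}-r_n|<\infty$;
- (C4) $r_n^2/\alpha_n\to c\in(0,\infty)$.

**Lemma 3.4.** *Under (C1)–(C4), the sequences $\{x_n\}$ and $\{T_{r_n}x_n\}$ are bounded.*

*Proof.* Fix $(z,b)\in K$ and put $h=(Lb)^0$. By (3.5), and (3.9) with $\xi=-2Lb$, there is a constant $\gamma\ge0$ such that
$$\|T_rx-z\|^2-\|x-z\|^2\le-2r\langle h,x-T_rx\rangle+\gamma r^2.$$
With $z_n=z+r_nh$, this says that
$$\|T_{r_n}x_n-z_n\|^2\le\|x_n-z_n\|^2+\gamma r_n^2.$$
For some constant $\beta$ we also have
$$\|f(x_n)-z_n\|^2\le(\kappa\|x_n-z_n\|+\beta)^2\le\kappa\|x_n-z_n\|^2+\frac{\beta^2}{1-\kappa}.$$
Convexity of the squared norm and (C4) now provide $R>0$ with
$$\|x_{n+1}-z_n\|^2\le\big(1-(1-\kappa)\alpha_n\big)\|x_n-z_n\|^2+(1-\kappa)\alpha_nR^2.$$
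Hence
$$\|x_{n+1}-z_{n+1}\|\le\max\{\|x_n-z_n\|,R\}+|r_{n+1}-r_n|\,\|h\|,$$
and (C3) gives the result. □

**Theorem 3.5.** *Let $G_1,\dots,G_N$ satisfy (A1)–(A4), let $W$ satisfy (W), and let $K\neq\emptyset$. Under (C1)–(C4), the sequence (1.1) converges in norm to the unique point $x^*\in C$ with*
$$x^*=J_{cB}f(x^*).$$
*This point lies in $Z$, and so solves (1.2).*

*Proof.* The mapping $J_{cB}f$ is a contraction of $C$ into $Z\subset C$, so $x^*$ exists and is unique. Put $u=f(x^*)$ and $y_n=T_{r_n}x_n$. By Lemma 3.4, $x_{n+1}-y_n=O(\alpha_n)$. Write
$$x_{n+1}-x^*=\big[\alpha_n(f(x_n)-u)+(1-\alpha_n)(y_n-x^*)\big]+\alpha_n(u-x^*).$$
The inequality $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ and convexity give
$$\|x_{n+1}-x^*\|^2\le\alpha_n\kappa^2\|x_n-x^*\|^2+(1-\alpha_n)\|y_n-x^*\|^2+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle.$$

Fix $\eta>0$. For large $n$, estimate $\|y_n-x^*\|^2$ by Lemma 3.3 with $\Omega=\{x_n:n\ge0\}$. By (C4), the two inner products cancel to leading order:
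$$(1-\alpha_n)\frac{2r_n^2}c\langle x^*-u,y_n-x^*\rangle+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle=o(\alpha_n).$$
Moreover, $g_{r_n}=O(r_n)$ on bounded sets, and
$$g_{r_{n+1}}(x_{n+1})-g_{r_n}(y_n)=O(r_n\alpha_n+|r_{n+1}-r_n|).$$
Therefore $e_n=\|x_n-x^*\|^2+g_{r_n}(x_n)$ satisfies
$$e_{n+1}\le\big(1-(1-\kappa^2)\alpha_n\big)e_n+(c\eta+o(1))\alpha_n+O(|r_{n+1}-r_n|).$$
Apply Lemma 2.3 to a tail of the sequence $\big(e_n-2c\eta/(1-\kappa^2)\big)^+$. Since $g_{r_n}(x_n)\to0$, we get
$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le\frac{2c\eta}{1-\kappa^2}.$$
As $\eta$ is arbitrary, $x_n\to x^*$. □

**Corollary 3.6.** *Let $C=H$, $N=1$ and $G_1(x,y)=\langle Ax,y-x\rangle$, with $A$ bounded, linear and monotone. Let $W$ be linear and nonexpansive, with $I-W$ of closed range. Then Theorem 3.5 applies, with*
$$Z=\{z\in D:Az\perp D\},\qquad B=A^*\Lambda A+\mathcal N_Z.$$

*Proof.* Here $K=\{(z,(-Az,Az)):z\in Z\}$, which contains the origin. On this set $\langle Lb,b'-b\rangle=\langle\Lambda Az,A(z'-z)\rangle$. □

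When $A$ is skew, $A(D)\subset D^\perp$ and $\|W|_{D^\perp}\|<1$, this is the limit formula of [17, Theorem 6.1]. That theorem assumes $r_{n+1}/r_n\to1$ in place of (C3).

**Corollary 3.7.** *In Theorem 3.5, suppose that $G_j(x,y)=\phi_j(y)-\phi_j(x)$ for every $j$. Then $Z=\operatorname{argmin}_{C\cap D}\sum_j\phi_j$ and $x^*=P_Zf(x^*)$, for every $c$ and every order.*

*Proof.* Let $(z,b)\in K$ and let $z'$ be a minimizer. The subgradient inequalities for the $b^j$ at $z$, evaluated at $z'$, add up to an equality. So each is an equality, and $(z',b)\in K$. Taking $b'=b$ in (3.2) gives $B\subset\mathcal N_Z$, and equality follows from maximality. □

## 4. The Order and the Number of the Resolvents

In this section $W=I$ and $N\ge2$. Then $b^0=0$ on $K$, and we omit this coordinate. By Theorem 3.5, $J_{cB}u$ is the limit of (1.1) for the constant contraction $f\equiv u\in C$. We call $u$ the *anchor*.

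**Proposition 4.1.** *The operator $B$ is unchanged by cyclic shifts of $G_1,\dots,G_N$. There are $N$ bifunctions on $\mathbb R^3$ with a common solution, and an anchor, for which the $(N-1)!$ cyclic orders give pairwise different limits.*

*Proof.* Moving the last factor to the front subtracts $b^N$ from each partial sum $(Lb)^j$, because $\sigma b=0$. This does not affect (3.2), because $\sigma(b'-b)=0$.

Now take $\vartheta_1,\dots,\vartheta_N\in\mathbb R^2$ with sum zero. On $\mathbb R^2\times\mathbb R$, define skew operators and bifunctions by
$$A_j(z,t)=(-t\vartheta_j,\langle\vartheta_j,z\rangle),\qquad G_j(x,y)=\langle A_jx,y-x\rangle.$$
Then $0\in F$ and $Z=\mathbb R^3$, and (3.2) gives $B=\sum_{j\le k}A_j^*A_k$. The plane $\mathbb R^2\times\{0\}$ is invariant under $B$, and there
$$B=\sum_{j\le k}\vartheta_j\vartheta_k^{\mathsf T}=\frac12\sum_j\vartheta_j\vartheta_j^{\mathsf T}+\Delta\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\Delta=\frac12\sum_{j<k}\det(\vartheta_j,\vartheta_k).$$
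Thus the order enters only through the signed area $\Delta$ of the polygon with edges $\vartheta_j$.

Two different cyclic orders orient some triple of indices oppositely. If those three edges form a nondegenerate triangle and the others vanish, the two areas differ. Hence the areas are distinct polynomials on the space $\{\sum_j\vartheta_j=0\}$, and a generic point of this space separates them all. For a nonzero anchor $u$ in the plane, different values of $\Delta$ give different solutions of $z+cBz=u$. □

We next determine what $N$ factors can produce. A *weight* on $\{1,\dots,m\}$ is a family $p=(p_{ik})_{i\ne k}$ of nonnegative numbers. Put
$$Q_p(\zeta)=\sum_{i\ne k}p_{ik}\,\zeta_i\overline{(\zeta_i-\zeta_k)},\qquad\zeta\in\mathbb C^m.$$
We say that $p$ has *angle at most* $\theta$ if every nonzero value of $Q_p$ has argument in $[-\theta,\theta]$. This is a sector condition on the Laplacian of the weighted directed graph $p$.

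The next lemma rests on the fact that, on zero-sum vectors, $L$ inverts the displacement mapping of a cyclic shift modulo constants. That inverse was used to study cycles of projections in [1].

**Lemma 4.2.** *Let $Y\neq\{0\}$ be a real Hilbert space. A weight $p$ has angle at most $\pi/N$ if and only if*
$$\sum_{i\ne k}p_{ik}\langle Lb_i,b_i-b_k\rangle\ge0\quad\text{for all }b_1,\dots,b_m\in Y^N\text{ with }\sigma b_i=0.\tag{4.1}$$

*Proof.* Expansion in an orthonormal basis shows that (4.1) does not depend on $Y$. Take $Y=\mathbb C$, with its real inner product.

For $\omega^N=1$ and $\omega\ne1$, the vectors $\chi_\omega=(\omega,\omega^2,\dots,\omega^N)$ form a complex orthogonal basis of the zero-sum subspace. We have
$$L\chi_\omega=\frac{\chi_\omega-\omega(1,\dots,1)}{1-\omega}.$$
If $b_i=\sum_\omega\zeta_{\omega,i}\chi_\omega$, the sum in (4.1) therefore equals
$$N\sum_\omega\operatorname{Re}\frac{Q_p(\zeta_\omega)}{1-\omega}.$$
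The vectors $\zeta_\omega\in\mathbb C^m$ are arbitrary. The arguments of the numbers $(1-\omega)^{-1}$ lie between $-(\pi/2-\pi/N)$ and $\pi/2-\pi/N$, and both extremes occur. The claim follows. □

**Theorem 4.3.** *Let $N\ge2$ and $c>0$, and let $u_i,z_i$ $(1\le i\le m)$ be points of a real Hilbert space $E$. The following are equivalent.*

*(i) For every $\eta>0$ there is a system of $N$ bifunctions in a Hilbert space $H\supset E$, with $W=I$ and $K\ne\emptyset$, such that $\|J_{cB}u_i-z_i\|\le\eta$ for all $i$.*

*(ii) For every weight $p$ of angle at most $\pi/N$,*
$$\sum_{i\ne k}p_{ik}\langle u_i-z_i,z_i-z_k\rangle\ge0.\tag{4.2}$$

*In (i) one may take $C=H$ and $G_j(x,y)=\langle A_jx,y-x\rangle$, with each $A_j$ monotone and Lipschitz.*

*Proof.* (i)⇒(ii). Put $z_i'=J_{cB}u_i$. By (3.2), there are zero-sum vectors $b_i$ with
$$\langle u_i-z'_i,z'_i-z'_k\rangle\ge c\langle Lb_i,b_i-b_k\rangle.$$
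Lemma 4.2 gives (4.2) for the points $z'_i$. Now let $\eta\to0$.

(ii)⇒(i). Let $\Gamma$ be the set of real arrays $(\gamma_{ik})_{i\ne k}$ such that
$$\gamma_{ik}\ge c\langle Lb_i,b_i-b_k\rangle\qquad(i\ne k)$$
for some finite-dimensional Hilbert space $Y$ and some zero-sum vectors $b_i\in Y^N$. Scaling and orthogonal direct sums show that $\Gamma$ is a convex cone. It is stable under increasing any entry, so its dual cone consists of weights. By Lemma 4.2, these are exactly the weights of angle at most $\pi/N$.

By (ii) and the bipolar theorem, the array $\gamma_{ik}=\langle u_i-z_i,z_i-z_k\rangle$ lies in $\overline\Gamma$. Hence $(\gamma_{ik}+\delta^2)\in\Gamma$ for every $\delta>0$. Fix $\delta$ and corresponding $Y,b_1,\dots,b_m$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. In $X=E\oplus\mathbb R^m$, put
$$\tilde z_i=(z_i,\delta e_i),\qquad\tilde u_i=(u_i,2\delta e_i).\tag{4.3}$$
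For $i\ne k$ we then have
$$\langle\tilde u_i-\tilde z_i,\tilde z_i-\tilde z_k\rangle=\gamma_{ik}+\delta^2\ge c\langle Lb_i,b_i-b_k\rangle.\tag{4.4}$$
Define $\Theta_j:X\to Y$ by $\Theta_j(z,t)=\delta^{-1}\sum_it_ib_i^j$. Then $\Theta_j\tilde z_i=b_i^j$ and $\sum_j\Theta_j=0$.

Regard $X$ and $Y$ as subspaces of $H=X\oplus Y$, and let $\Pi$ be the convex hull of the $\tilde z_i$. Set
$$A_j(x,y)=(-\Theta_j^*y,\Theta_jx)\quad(j\ge2),\qquad A_1(x,y)=(-\Theta_1^*y,\Theta_1x)+(I-P_\Pi)(x,y).$$
These operators are monotone and Lipschitz, and their sum is $I-P_\Pi$. Thus $Z=\Pi$, and $K$ is the convex hull of the points $(\tilde z_i,b_i)$.

The inequality in (3.2) is affine in $(z',b')$, so it suffices to check it at these points. By (4.4), $(\tilde u_i-\tilde z_i)/c\in B\tilde z_i$, that is, $J_{cB}\tilde u_i=\tilde z_i$. Since $J_{cB}$ is nonexpansive, $\|J_{cB}u_i-z_i\|\le3\delta$. □

Recall that $B$ is *$m$-cyclically monotone* if $\sum_{i=1}^m\langle v_i,z_i-z_{i+1}\rangle\ge0$ whenever $v_i\in Bz_i$ and $z_{m+1}=z_1$. For linear operators, the connection between this property and sectors is due to Asplund [2].

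**Corollary 4.4.** *Let $W=I$ and $c>0$.*

*(a) Let $m,N\ge2$. The operator $B$ is $m$-cyclically monotone for every system of $N$ bifunctions with $K\neq\emptyset$ if and only if*
$$\frac1m+\frac1N\ge\frac12.$$

*(b) Let $\Phi:E\to E$ be firmly nonexpansive, let $u_1,\dots,u_m\in E$, and let $\eta>0$. For every sufficiently large $N$, some system of $N$ bifunctions in a Hilbert space containing $E$ satisfies $\|J_{cB}u_i-\Phi u_i\|\le\eta$ for all $i$.*

*Proof.* (a) Consider the directed cycle: $p_{i,i+1}=1$ with indices modulo $m$, and all other entries zero. Its form $Q_p$ is diagonal in the Fourier basis, with eigenvalues $1-\bar\omega$, where $\omega^m=1$. So it has angle at most $\pi/2-\pi/m$. If $1/m+1/N\ge1/2$, this is at most $\pi/N$. Theorem 4.3, with $u_i=z_i+cv_i$, then gives $m$-cyclic monotonicity.

Suppose instead that $1/m+1/N<1/2$. In $E=\mathbb C$, put
$$z_k=e^{2\pi\mathrm ik/m},\qquad u_k=z_k+e^{\mathrm i\phi}z_k,\qquad\phi=\pi/2-\pi/N.$$
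For any weight $p$, the sum in (4.2) is $\operatorname{Re}(e^{\mathrm i\phi}Q_p(z))$, so (ii) holds. For the directed cycle, this sum is a positive multiple of $\cos(\pi-\pi/N-\pi/m)<0$. It remains negative for the approximating points in (i) when $\eta$ is small. The corresponding $B$ is not $m$-cyclically monotone.

(b) Let $z_i=\Phi u_i$, so that $\gamma_{ik}+\gamma_{ki}\ge0$. Consider the lifted points (4.3) with $\delta=\eta/4$. Suppose that they violate (ii) for infinitely many $N$. Normalize the violating weights to have total mass one, and pass to a limit $p$ along a subsequence. Then $\sum p_{ik}(\gamma_{ik}+\delta^2)\le0$. But $Q_p$ is real-valued, so $p$ is symmetric and this sum is at least $\delta^2$, a contradiction.

For large $N$, Theorem 4.3 therefore gives a system with $\|J_{cB}\tilde u_i-\tilde z_i\|\le\delta$. Hence $\|J_{cB}u_i-z_i\|\le4\delta=\eta$. □

In particular, for $N=2$ the operator $B$ is cyclically monotone, so $J_{cB}$ is a proximal mapping by Rockafellar's theorem (see [5]). For $N=3,4,5,6$, the largest guaranteed cycle lengths are $6,4,3,3$. For $N\ge7$, even $3$-cyclic monotonicity can fail.

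## 5. Divergence Outside the Hypotheses

**Proposition 5.1.** *For any parameters satisfying (C1)–(C4), there is a system in $\mathbb R^2$ with $N=1$, $F\ne\emptyset$ and $W$ firmly nonexpansive, for which (1.1) diverges.*

*Proof.* Let $G_1(x,y)=\langle Ax,y-x\rangle$ with $A(s,t)=(t,-s)$, and let $f\equiv x_0=(1,0)$. Let $W(s,t)=(s,\psi(t))$, where $\psi$ is odd, nondecreasing and $1$-Lipschitz, with $|\psi(t)|\le|t|/2$. Then $W$ is firmly nonexpansive, $F=\{0\}$ and $\|x_n\|\le1$. The second coordinates satisfy $|t_{n+1}|\le(|t_n|+r_n)/2$, so the points at which $\psi$ is evaluated tend to zero.

If $\psi(t)=\lambda t$ near zero, Corollary 3.6 applied to a tail of the sequence gives
$$x_n\to\Big(\frac{1-\lambda}{1-\lambda+c},\,0\Big).$$
Suppose that $\{\lambda,\lambda'\}=\{1/4,1/2\}$, and run the method until it is as close to this limit as desired. Choose $\delta>0$ so that $\psi$ is linear on $[-\delta,\delta]$ and no nonzero point of this interval has yet been used. Give $\psi$ slope $\lambda'$ on $[0,\delta/2]$ and slope $2\lambda-\lambda'$ on $[\delta/2,\delta]$, keeping it odd. The stated properties of $\psi$ and the iterates already computed are preserved, while the limit changes.

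Repeat this with $\delta\to0$. For the limiting function $\psi$, both limits are cluster points. □

**Proposition 5.2.** *Assume (C1), (C2), $r_n\to0$ and $\alpha_n/r_n\to0$. If $r_n^2/\alpha_n$ tends to $0$ or to $\infty$, there is a system in $\mathbb R^2$ with $N=1$, $W=P_D$ and $K\ne\emptyset$, for which (1.1) diverges.*

*Proof.* Let $C=[0,1]\times[0,\infty)$, $D=[0,1]\times\{0\}$ and $f\equiv x_0=(1,0)$. We use
$$G_1((s,t),(s',t'))=\ell(s',t)-\ell(s,t'),\qquad\ell(s,t)=sh(t)+\varphi(t),$$
where $\varphi$ and $\varphi+h$ are continuous, concave and zero at $0$. Conditions (A1)–(A4) hold. Write $x_n=(s_n,0)$ and $S^1_{r_n}x_n=(\hat s_n,t_n)$. By (2.1), $t_n/r_n$ is a supergradient of $\ell(\hat s_n,\cdot)$ at $t_n$, and
$$\hat s_n=P_{[0,1]}\big(s_n-r_nh(t_n)\big),\qquad s_{n+1}=\alpha_n+(1-\alpha_n)\hat s_n.$$
Below, $I_k$ and $I_k'$ denote finite intervals of integers $n\ge k$.

*Case $r_n^2/\alpha_n\to\infty$.* Put $\tau_0=\infty$. Given $\tau_k$, choose $I_k$ with $\sum_{I_k}\alpha_n>1$, on which $5r_n\le\tau_k$ and $4\alpha_n\le2^{-k}r_n^2$. Put $\tau_{k+1}=\frac14\min_{I_k}r_n$. On $(\tau_{k+1},\tau_k)$, let
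$$h'=(-1/2)^k,\qquad\varphi'=5-3\cdot2^{-k}.$$
Each $\ell(s,\cdot)$ is concave with slopes in $[1,5]$, so $r_n\le t_n\le5r_n$. The origin lies in $Z$, with $b^0=(0,5)=-b^1$.

For $n\in I_k$,
$$(-1)^kr_nh(t_n)\ge2^{-k}r_n(t_n-2\tau_{k+1})\ge2^{-k-1}r_n^2\ge2\alpha_n.$$
Thus $s_{n+1}\le\max\{\alpha_n,s_n-\alpha_n\}$ when $k$ is even, and $s_{n+1}\ge\min\{1,s_n+2\alpha_n\}$ when $k$ is odd. Hence $\liminf s_n=0$ and $\limsup s_n=1$.

*Case $r_n^2/\alpha_n\to0$.* We take $\varphi=0$ and
$$h(t)=\sum_{k\ge1}\delta_k\min\{t/\tau_k,1\},$$
so that $0\in F$. Start with $\delta_1=1$. Given $\delta_k$, choose successively:

- $I_k$ with $\sum_{I_k}\alpha_n>1$, on which $r_n\delta_k\ge2\alpha_n$;
- $\tau_k>0$ with $4\tau_k^2<r_n\delta_k$ on $I_k$;
- $I'_k$ with $\prod_{I'_k}(1-\alpha_n)\le1/4$, on which $8\lambda_k^2r_n^2\le\alpha_n$, where $\lambda_k=\sum_{l\le k}\delta_l/\tau_l$;
- $\delta_{k+1}\in(0,\delta_k/2]$ with $32r_n\delta_{k+1}\le\alpha_n$ on $I'_k$.

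Suppose that $n\in I_k$ and $\hat s_n\ge1/4$. If $t_n<\tau_k$, the supergradient condition gives $t_n\ge r_n\delta_k/(4\tau_k)>\tau_k$, a contradiction. So $h(t_n)\ge\delta_k$ and $s_{n+1}\le s_n-\alpha_n$. This cannot hold throughout $I_k$, so $\hat s_n<1/4$ for some $n\in I_k$. Therefore $\liminf s_n\le1/4$.

For $n\in I'_k$, put $y=r_nh(t_n)$. The supergradient inequality, evaluated at $0$, gives $t_n^2\le y$. Hence $y\le r_n\lambda_k\sqrt y+2r_n\delta_{k+1}$, and so
$$y\le r_n^2\lambda_k^2+4r_n\delta_{k+1}\le\alpha_n/4.$$
It follows that $1-s_{n+1}\le(1-\alpha_n)(1-s_n)+\alpha_n/4$ on $I'_k$. Therefore $\limsup s_n\ge1/2$. □
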